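# A Short Proof of the Logarithmic Approximation for the Uniform Travelling Car Renter Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Uniform Travelling Car Renter Problem (UCaRS), a closed route through $n$ cities is driven in rented cars. Each car has its own symmetric, nonnegative travel costs, every rental incurs the same fee, and cities may be revisited. Pedrosa, Quesquén and Schouery obtained a randomized $O(\log n)$-approximation by rounding an exponentially large linear program, which they solve approximately with the ellipsoid method and a budgeted Steiner tree algorithm. We give a short, self-contained proof of their theorem, in the form of a deterministic $(8\lceil\log_2 n\rceil+6)$-approximation. The algorithm offers a price for each uncovered city, buys trees that pay for themselves, and doubles the price. The trees are found by an elementary induction. The only outside algorithm used is one for minimum spanning trees.

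**Keywords and phrases** Approximation Algorithm, Travelling Car Renter Problem, Set Cover, Prize-Collecting Trees

## 1 Introduction

A traveller who tours a region by rental car may find that different companies are cheapest on different parts of the trip. Changing cars saves on travel, but each rental carries a return fee. The Travelling Car Renter Problem (CaRS) [8] models this trade-off. With one car and no fee, it is the Travelling Salesman Problem.

We study the version with a single fee, *Uniform CaRS* (UCaRS), as defined by Pedrosa, Quesquén and Schouery [11]. The input consists of a set $V$ of $n$ cities, a set $C=\{1,\dots,r\}$ of cars, a fee $g\ge 0$, and a symmetric length function $d_i\ge 0$ on pairs of cities for each car $i$. All numbers are rational.

A *route* is a sequence of $s\ge1$ walks $P_1,\dots,P_s$, called *rentals*, together with cars $e_1,\dots,e_s$. Each rental starts where the previous one ends, and the last ends where the first starts. Cities may be revisited and cars may be rented again. The cost of the route is

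$$\sum_{t=1}^{s}\bigl(g+d_{e_t}(P_t)\bigr),$$

where the length of a walk counts an edge each time it is travelled. A route is *feasible* if it visits every city, and $\mathrm{OPT}$ is the least cost of a feasible route. Steps from a city to itself are useless, so we exclude them. A single vertex counts both as a walk and as a tree.

### 1.1 Contribution and summary of techniques

The main theorem of [11] is that UCaRS has a randomized $O(\log n)$-approximation algorithm when every $d_i$ is a metric. We reprove it with a deterministic algorithm of ratio $8\lceil\log_2 n\rceil+6$. The argument does not use the triangle inequality.

Like [11], we cover the cities by trees, each assigned to one car, then connect the trees and traverse them. The difficulty lies in the covering step, which [11] handles by a linear program with exponentially many variables. Its dual separation problem is to find a tree of maximum *net worth*, that is, prizes collected minus length. Because this problem is hard to approximate, the proof in [11] restricts the program to short trees and modifies its dual. It then runs the ellipsoid method with an approximation algorithm for the budgeted Steiner tree problem [10], and rounds the result at random.

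All of this can be avoided, because an optimal route consists of *walks*. We do not need the best tree, only a tree whose net worth is at least that of every walk. Such a tree is easy to find. Subtracting the same number from all prizes and lengths affects all trees equally, and once a prize or a length is zero, one vertex can be eliminated.

We use this subroutine with a prize $\lambda$ on each uncovered city, and buy trees whose net worth exceeds the fee. When the subroutine offers no more, at most $\mathrm{OPT}/\lambda$ cities remain uncovered. The next round, at price $2\lambda$, therefore costs at most $2\,\mathrm{OPT}$. After $\lceil\log_2 n\rceil$ rounds, the price is high enough to cover the remaining cities one by one.

### 1.2 Related works

To our knowledge, [11] contains the only earlier proof of the theorem. It also proves the matching lower bound, and remarks that its algorithm can be derandomized. Our connection and routing phases are taken from it with small changes.

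Our covering phase is a threshold form of the greedy set cover algorithm [3]. Combining greedy covering with a tree-finding subroutine is a standard idea. For instance, Gørtz, Molinaro, Nagarajan and Ravi [9] note that it gives a logarithmic ratio for a min-max routing problem in which each vehicle has its own metric. Their suggested subroutines are algorithms for $k$-MST [6] or orienteering. Citing one of these here would leave the hardest part of the proof inside the citation.

The statement of our subroutine (Lemma 2) is known. Chaudhuri, Godfrey, Rao and Talwar [2] showed that the primal-dual method of Goemans and Williamson [7] gives trees that compete with the best prize-collecting path. Post and Swamy [12] extended this to collections of rooted walks. The closest work is that of Dezfuli, Friggstad, Post and Swamy [4], who give a recursive algorithm for rooted directed graphs. Lemma 2 follows from their Theorem 3.1 by trying every root.

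Our proof of the lemma adapts the three operations of [4]: subtracting, contracting and shortcutting. The subtraction is a local-ratio step [1]. In the undirected, unrooted setting, one number can be subtracted everywhere and a single edge can be contracted, so arborescences, cycles and dual variables are not needed. The contribution of this paper is this shortened argument and its use in place of the linear programming in [11].

### 1.3 Paper organization

Section 2 recalls why a logarithmic ratio is necessary; nothing later depends on it. Section 3 presents and analyses the algorithm, assuming the subroutine. Section 4 gives the subroutine, and Section 5 concludes.

## 2 Inapproximability

The following lower bound is due to [11]. We include a proof for completeness.

**Proposition 1.** *Unless $\mathrm P=\mathrm{NP}$, UCaRS has no deterministic $(1-\varepsilon)\ln n$-approximation algorithm for any fixed $\varepsilon\in(0,1)$, even when every $d_i$ satisfies the triangle inequality.*

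**Proof.** For every fixed $\varepsilon>0$, it is NP-hard to approximate unweighted Set Cover on $N$ elements within $(1-\varepsilon)\ln N$ [5]. Given sets $S_1,\dots,S_r$ whose union has $N$ elements, take these elements and one more city $h$ as $V$, and let $g=1$. Set $d_i(u,v)=0$ if $u=v$ or $u,v\in S_i\cup\{h\}$, and $d_i(u,v)=N$ otherwise. The triangle inequality holds.

A cover by $s$ sets gives a route of cost $s$, made of $s$ round trips from $h$. Conversely, a feasible route of cost less than $N$ has only steps of length zero, so the sets of its cars form a cover. A cover by at most $N$ sets is always available. Hence every feasible route yields a cover of size at most its cost, and the claim follows since $n=N+1$. ∎

## 3 A price-doubling algorithm

### 3.1 Trees and net worth

Consider the complete graph on a finite nonempty set $X$, with rational vertex prizes $p\ge0$ and edge lengths $\ell\ge0$. The *net worth* of a tree or walk $H$ is

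$$w(H)=p(V(H))-\ell(H).$$

A walk collects each prize only once, but pays for every step. The next lemma is proved in Section 4.

**Lemma 2.** *A tree $T$ such that $w(T)\ge w(W)$ for every walk $W$ can be found in deterministic polynomial time. The tree need not span $X$.*

A *component* is a pair $(i,T)$, where $i$ is a car and $T$ is a tree on some of the cities. Its cost is $\mathrm{cost}(i,T)=g+d_i(T)$, and the cost of a family of components is the sum of their costs. The trees in a family may overlap.

### 3.2 Building the route

#### Covering phase

Let $k=\lceil\log_2 n\rceil$, and let $\lambda_j=2^jg/n$ for $j=0,\dots,k$. The algorithm in Figure 1 maintains the set $U$ of uncovered cities.

> 1. Set $U\leftarrow V$ and $\mathcal F\leftarrow\emptyset$.
> 2. For each round $j=1,\dots,k$, repeat:
>    - Give prize $\lambda_j$ to the cities in $U$ and prize $0$ to the others.
>    - For each car $i$, apply Lemma 2 with lengths $d_i$ to obtain a tree $T_i$.
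>    - If some $T_i$ has net worth greater than $g$, add one such $(i,T_i)$ to $\mathcal F$ and remove $V(T_i)$ from $U$. Otherwise, end the round.
> 3. For each $v\in U$, add $(1,\{v\})$ to $\mathcal F$.

**Figure 1** The covering phase.

**Lemma 3.** *The covering phase runs in polynomial time, its trees cover $V$, and $\mathrm{cost}(\mathcal F)\le(2k+1)\,\mathrm{OPT}$.*

**Proof.** At the moment a component $(i,T)$ is added in round $j$, it satisfies

$$\mathrm{cost}(i,T)<\lambda_j\,|V(T)\cap U|. \tag{1}$$

In particular, it covers a new city. Hence Lemma 2 is applied at most $r(n+k)$ times. Step 3 ensures that every city is covered.

Let $U_j$ be the set $U$ at the end of round $j$, and let $U_0=V$. We claim that

$$\lambda_j|U_j|\le\mathrm{OPT}\qquad\text{for } j=0,\dots,k. \tag{2}$$

For $j=0$, this says $g\le\mathrm{OPT}$. For $j\ge1$, let $P_1,\dots,P_s$ be an optimal route, with cars $e_1,\dots,e_s$. Round $j$ ended because no $T_i$ had net worth greater than $g$. By Lemma 2, no walk did either, in any car. Thus

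$$\lambda_j\,|V(P_t)\cap U_j|\le g+d_{e_t}(P_t)\qquad\text{for every } t.$$

The rentals cover $U_j$, so summing over $t$ gives (2).

By (1), round $j$ pays at most $\lambda_j$ per newly covered city. By (2), it therefore spends at most $\lambda_j|U_{j-1}|=2\lambda_{j-1}|U_{j-1}|\le2\,\mathrm{OPT}$. Step 3 spends $g|U_k|\le\lambda_k|U_k|\le\mathrm{OPT}$. ∎

#### Connection phase

Compute a minimum spanning tree $M$ of $V$ for the lengths $d_{\min}(u,v)=\min_i d_i(u,v)$. Start from the union of the trees of $\mathcal F$, and scan the edges of $M$. Whenever an edge joins two different connected pieces of the current union, add it as a one-edge component, with a car that attains $d_{\min}$. Let $\mathcal D$ be the family of added components.

**Lemma 4.** *The trees of $\mathcal F\cup\mathcal D$ have a connected union, and $\mathrm{cost}(\mathcal D)\le\mathrm{cost}(\mathcal F)+\mathrm{OPT}$.*

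**Proof.** After the scan, the two ends of every edge of $M$ lie in the same piece, so the union is connected. There were at most $|\mathcal F|$ pieces initially, so the fees of $\mathcal D$ total at most $g|\mathcal F|\le\mathrm{cost}(\mathcal F)$. The edges of $\mathcal D$ have total length at most $d_{\min}(M)$. This is at most $\mathrm{OPT}$, because an optimal route contains a spanning tree of $V$. ∎

#### Routing phase

**Lemma 5.** *A feasible route of cost at most $2\,\mathrm{cost}(\mathcal F\cup\mathcal D)$ can be built in polynomial time.*

**Proof.** Since the union is connected, we can order the components so that each tree after the first meets an earlier one. From any of its vertices, a tree can be toured by a closed walk that uses each edge twice. Start with a tour of the first tree, as one rental in its car.

For each later component $(i,T)$, choose a city $v$ of $T$ on the current route. Split a rental that visits $v$ into two at $v$, and insert between the two parts a tour of $T$ from $v$ in car $i$. This adds length $2d_i(T)$ and two fees, for a total of $2\,\mathrm{cost}(i,T)$. The final route visits every city, since $\mathcal F$ covers $V$. ∎

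The three phases give the main result.

**Theorem 6.** *UCaRS, with symmetric nonnegative lengths and revisits allowed, has a deterministic polynomial-time $(8\lceil\log_2 n\rceil+6)$-approximation algorithm.*

**Proof.** All three phases take polynomial time. By Lemmas 5, 4 and 3, in that order, the route costs at most

$$2\,\mathrm{cost}(\mathcal F)+2\,\mathrm{cost}(\mathcal D)\le4\,\mathrm{cost}(\mathcal F)+2\,\mathrm{OPT}\le(8k+6)\,\mathrm{OPT}.\qquad∎$$

## 4 Finding a tree as good as every walk

**Proof of Lemma 2.** We use induction on $|X|$. If $|X|=1$, return the single vertex.

Otherwise, let $\theta$ be the smallest of all the prizes and lengths, and subtract $\theta$ from every prize and every length. A tree has one more vertex than it has edges, so its net worth falls by exactly $\theta$. A walk with $m$ steps has at most $m+1$ distinct vertices, so its net worth falls by at most $\theta$. A tree that is as good as every walk after the subtraction was therefore as good as every walk before it. So we may assume that some length or some prize is zero.

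In each case we construct an instance with one vertex fewer, such that:

- **(a)** every old walk gives a new walk of at least the same net worth;
- **(b)** every new tree gives an old tree of at least the same net worth.

Solving the new instance recursively and applying (b) then gives the required tree.

*Case 1: $\ell(uv)=0$.* Contract $uv$ to a vertex $z$ with prize $p(u)+p(v)$, and set $\ell'(az)=\min\{\ell(au),\ell(av)\}$ for every other vertex $a$.

For (a), replace $u$ and $v$ by $z$ throughout the walk, and drop steps from $z$ to itself. No prize is lost and no step gets longer. For (b), if the tree contains $z$, expand $z$ into the edge $uv$, and attach each edge $az$ to whichever of $u,v$ attains the minimum. The net worth is unchanged.

*Case 2: $p(v)=0$.* Delete $v$, and set $\ell'(ab)=\min\{\ell(ab),\,\ell(av)+\ell(vb)\}$ for all distinct remaining vertices $a,b$.

For (a), erase every occurrence of $v$ from the walk, and drop any resulting step from a vertex to itself. No prize is lost and the length does not grow. If the walk was just $v$, its net worth was zero, and any remaining vertex will do. For (b), replace each tree edge $ab$ with $\ell'(ab)<\ell(ab)$ by the edges $av$ and $vb$. The resulting graph is connected, collects the same prize, and is no longer. Take any spanning tree of it.

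Each of the $|X|$ levels of recursion uses $O(|X|^2)$ additions, subtractions and comparisons. All numbers remain nonnegative multiples of $1/q$, where $q$ is a common denominator of the input. Neither the largest length nor the total prize ever increases. Hence the running time is polynomial. ∎

## 5 Concluding remarks

The algorithm uses $O(rn^4)$ arithmetic operations, and its ratio does not depend on the number of cars. We have not tried to optimize the constant $8$.

The objective in [11] is written as a sum over the edges of each rental. If it is read as charging a repeated edge only once per rental, our ratio at most doubles. Indeed, any walk can be replaced by one with the same ends and the same cities that uses only its edges, each at most twice.

Pedrosa, Quesquén and Schouery also suggest studying fees that depend on the car or on the pickup and return cities. We do not treat these variants. In particular, Lemma 4 needs a common fee, since it charges the fee of each connecting edge to a tree of the cover.

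## References

1. R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25:27–45, 1985.
2. K. Chaudhuri, B. Godfrey, S. Rao, and K. Talwar. Paths, trees, and minimum latency tours. In *Proc. FOCS*, pages 36–45, 2003.
3. V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.
4. S. Dezfuli, Z. Friggstad, I. Post, and C. Swamy. Combinatorial algorithms for rooted prize-collecting walks and applications to orienteering and minimum-latency problems. arXiv:2111.07414, 2021.
5. I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, pages 624–633, 2014.
6. N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. In *Proc. STOC*, pages 396–402, 2005.
7. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.
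8. M. C. Goldbarg, P. H. Asconavieta, and E. F. G. Goldbarg. Memetic algorithm for the Traveling Car Renter Problem: an experimental investigation. *Memetic Computing*, 4(2):89–108, 2012.
9. I. L. Gørtz, M. Molinaro, V. Nagarajan, and R. Ravi. Capacitated vehicle routing with non-uniform speeds. arXiv:1012.1850, 2010.
10. D. S. Johnson, M. Minkoff, and S. Phillips. The prize collecting Steiner tree problem: theory and practice. In *Proc. SODA*, pages 760–769, 2000.
11. L. L. C. Pedrosa, G. Y. O. Quesquén, and R. C. S. Schouery. An asymptotically optimal approximation algorithm for the Travelling Car Renter Problem. In *Proc. ATMOS*, OASIcs 75, pages 14:1–14:15, 2019.
12. I. Post and C. Swamy. Linear-programming based approximation algorithms for multi-vehicle minimum latency problems. arXiv:1411.4573, 2014.
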